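# Fill-in in definite and indefinite factorizations $A^TDA$ of sparse Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract** A positive definite $n\times n$ matrix $G$ can be written without fill-in as $A^TDA$, with $D$ diagonal, if $n$ entries of $D$ may be negative. We ask what is possible with $q$ negative entries, allowing for cancellation and for any number of rows in $A$. We show that, in the worst case, (i) $A$ needs $\Omega(n^2/(q+1))$ nonzeros when $G$ has at most four nonzeros per row, so that a factor of linear size requires $\Omega(n)$ negative entries, (ii) $A$ needs $\Omega(n^{4/3}/(q+1))$ nonzeros for the seven-point stencil on a cubic grid, so that nested dissection has optimal order for bounded $q$, and (iii) the smallest attainable maximal row length for the five-point stencil on a square grid is $\Theta(n/(\sqrt n+q))$ for $0\le q\le n$.

**Keywords** Quadratic programming · Sparse factorization · Fill-in · Nested dissection · Factor width

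## 1 Introduction

This paper is about representations

$$G=A^TDA,\qquad A\in\mathbb R^{m\times n},\quad D\in\mathbb R^{m\times m}\text{ diagonal},\tag{1}$$

of a sparse, symmetric, positive definite matrix $G$. The number $m$ is arbitrary, and $A$ need not be triangular. We call the diagonal entries of $D$ the **weights** and write $q$ for the number of negative ones. At least $n$ weights must be positive, so $q\le m-n$.

The quadratic programming solver MINQ8 of Huyer and Neumaier [9] expects its Hessian in the form (1). Its authors suggest a spectral or $LDL^T$ factorization, and point out that this is practicable in high dimensions unless the sparsity pattern is unfavorable. Their format permits more, however. Split $G=\Lambda+L+L^T$ with $\Lambda$ diagonal and $L$ strictly lower triangular. The identity

$$G=(\Lambda+L)\Lambda^{-1}(\Lambda+L)^T-L\Lambda^{-1}L^T,\tag{2}$$

familiar from the symmetric Gauss–Seidel method, has the form (1) with $m=2n$ and $q=n$, and its factor $A$ has exactly as many nonzeros as $G$. With $n$ negative weights, therefore, no pattern is unfavorable. This raises the question of how many negative weights it takes to avoid fill-in.

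The classical results concern Gaussian elimination without cancellation. Nested dissection gives $O(n\log n)$ nonzeros on square grids (George [7]), and no ordering has a better order (Hoffman et al. [8]). Lipton et al. [14] give the bound $O(n^{4/3})$ for cubic grids and show that some patterns with $O(n)$ nonzeros fill in quadratically under every ordering. Rectangular factors with $q=0$ were studied by Boman et al. [2], who call the smallest attainable maximal row length the factor width.

Kumar and Volk [12] constructed explicit semidefinite matrices for which every factor with $q=0$ has $\Omega(n^2)$ nonzeros. Their argument uses a range without sparse vectors, which a sparse matrix cannot have. They ask [12, Question 1.4] whether a semidefinite matrix with a linear circuit of size $s$ always has such a factor of size $s^\gamma$, for some fixed $\gamma<2$. We know of no published superlinear lower bound for sparse positive definite $G$ that permits negative weights.

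We construct matrices with at most four nonzeros per row for which $A$ must have $\Omega(n^2/(q+1))$ nonzeros. Thus the number of negative weights in (2) has the right order. The case $q=0$ matches the trivial upper bound and answers the question from [12] in the negative. The matrices have integer entries and polynomially bounded condition numbers, and they can be chosen so that the bound also covers approximation within any prescribed constant factor.

The main tool comes from the asymptotically good quantum codes of Panteleev and Kalachev [17] and the square complexes of [4,17]. Lemma 1 is a real version of a theorem of Kalachev and Panteleev [10] and Dinur et al. [5]. Lemmas 2–4 adapt the analysis of Leverrier and Zémor [13] to real numbers and inexact equations. What we add is a way to turn such codes into positive definite matrices whose factors must be dense.

In Sect. 2 we motivate the construction and describe its ingredients. The lower bound is proved in Sect. 3. Section 4 treats cubic and square grids; for the latter we determine the order of the row length for every $q\le n$. Section 5 discusses what remains open.

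## 2 The construction

Suppose that $G=A^TA$ is tiny on a subspace $\mathcal K$. Then the rows of $A$ are almost orthogonal to $\mathcal K$. Suppose also that every sparse vector almost orthogonal to $\mathcal K$ is almost orthogonal to a second subspace $\mathcal H$, on which $G$ is not small. Then sparse rows cannot account for $G$ on $\mathcal H$.

We obtain such subspaces from two commuting sparse operators. Expansion provides the statement about sparse vectors, and an operator version of the identity $(\varphi\psi)^2=\varphi^2\psi^2$ provides the sparse quadratic form.

**Notation.** We write $\operatorname{nnz}$ for the number of nonzero entries, $\|\cdot\|$ for the Euclidean or spectral norm, $\preceq$ for the semidefinite order, and $P_{\mathcal U}$ for the orthogonal projector onto $\mathcal U$. Functions on finite sets are regarded as vectors. The **pattern** of a symmetric matrix is the graph of its nonzero off-diagonal entries. For $\tau\ge1$, a **$\tau$-factorization** of $G$ is a pair $(A,D)$ with $D$ diagonal and

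$$G\preceq A^TDA\preceq\tau G.$$

A **factorization** is a 1-factorization. After scaling the rows and discarding zero weights, we may write $A^TDA=A_+^TA_+-A_-^TA_-$, where $A_-$ has $q$ rows. We use the elementary dimension theory of semialgebraic sets [1, Sect. 2.8].

### 2.1 Expansion

Let $p$ be a prime and $\Gamma:=SL_2(\mathbb F_p)$. Consider the random walk on $\Gamma$ with the four steps $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$. Its second largest eigenvalue is bounded away from 1, uniformly in $p$ [15, Sect. 4.4].

Add four copies of the identity and form all products of a fixed, sufficiently large length. This gives a list $\omega_1,\dots,\omega_\Delta$, where $\Delta$ is a power of 8 independent of $p$, whose averaging operator has norm at most $\lambda:=10^{-6}$ on functions with mean zero. Hence nonnegative functions $\varphi,\psi$ on $\Gamma$ satisfy

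$$\sum_{g\in\Gamma}\sum_{a=1}^\Delta\varphi(g)\psi(\omega_ag)\le\Delta\Big(\frac{\|\varphi\|_1\|\psi\|_1}{|\Gamma|}+\lambda\|\varphi\|\,\|\psi\|\Big).\tag{3}$$

By transposition and inversion, (3) also holds with $\omega_a^{-1}g$, $g\omega_a$ or $g\omega_a^{-1}$ in place of $\omega_ag$.

All constants below are independent of $p$. We write $x\lesssim y$ if $x\le|\Gamma|^Cy$ for a constant $C$.

### 2.2 Robust pairs

Put $\vartheta:=10^{-4}$. For subspaces $\mathcal S,\mathcal T$ of $\mathbb R^\Delta$, a pair $(X,Y)$ of $\Delta\times\Delta$ matrices is **admissible** if the columns of $X$ lie in $\mathcal S$ and the rows of $Y$ lie in $\mathcal T$. If $\mathcal S=\ker H$ and $\mathcal T=\ker H'$, the differences $X-Y$ of admissible pairs are exactly the matrices $Z$ with $HZH'^T=0$.

We call $(\mathcal S,\mathcal T)$ **robust** if the following hold.

(R1) Every nonzero vector in $\mathcal S$ or $\mathcal T$ has more than $\Delta/4$ nonzeros.

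(R2) If $(X,Y)$ is admissible and $\operatorname{nnz}(X-Y)\le\vartheta\Delta^2$, then $X-Y=X'-Y'$ for an admissible pair in which $X'$ has at most $\Delta/32$ nonzero columns and $Y'$ has at most $\Delta/32$ nonzero rows.

**Lemma 1** *Two independent, uniformly distributed subspaces of given dimensions at most $3\Delta/4$ are almost surely robust.*

*Proof* Write the subspaces as kernels of independent standard Gaussian matrices $H,H'$ with at least $\Delta/4$ rows. Almost surely any $\Delta/4$ columns of either matrix are independent, which gives (R1).

Fix index sets $I,J$ of size at most $\Delta/32$, and let $Z'$ denote $Z$ with the rows in $I$ and the columns in $J$ removed. We claim that almost surely the following holds: if $HZH'^T=0$ and $Z'$ has at most $\Delta/300$ nonzeros in each row and column, then $Z'=0$.

Condition on $H_{:,I}$ and $H'_{:,J}$. Choose matrices $O,O'$ with $e:=\Delta/8$ orthonormal rows such that $OH_{:,I}=0$ and $O'H'_{:,J}=0$. The remaining columns of $OH$ and $O'H'$ form independent standard Gaussian matrices $U,U'$, and $UZ'U'^T=0$. For fixed $Z'$ of rank $s\ge1$, the solutions $(U,U')$ with $\operatorname{rank}(UZ')=j$ have codimension

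$$(e-j)(s-j)+ej\ge\Delta s/128.$$

Here the first term suffices if $j\le\min(s,e)/2$, and the second suffices otherwise, since $\min(s,e)\ge s/8$. A matrix of rank $s$ is determined by $s$ suitable rows and $s$ suitable columns. The permitted $Z'$ of rank $s$ therefore form a set of dimension at most $\Delta s/150$. Hence the pairs $(U,U')$ admitting a nonzero $Z'$ form a null set. This proves the claim, simultaneously for the finitely many $I,J$.

Now let $Z=X-Y$ be as in (R2). Let $I$ and $J$ index the rows and columns with more than $\Delta/300$ nonzeros. Then $|I|,|J|\le300\vartheta\Delta\le\Delta/32$. By the claim, $Z=Z_1-Z_2$ with $Z_1$ supported on the columns $J$ and $Z_2$ on the rows $I$.

The matrix $HZ_1H'^T=HZ_2H'^T$ has its columns in the range of $H_{:,I}$ and its rows in the range of $H'_{:,J}$. It thus equals $HZ_0H'^T$ for some $Z_0$ supported on $I\times J$. Since $H_{:,I}$ and $H'_{:,J}$ are injective, $H(Z_1-Z_0)=0$ and $(Z_2-Z_0)H'^T=0$. Take $X':=Z_1-Z_0$ and $Y':=Z_2-Z_0$. □

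### 2.3 Relations with small support

Let each of the lists $(\alpha_a)$ and $(\beta_a)$ be either $(\omega_a)$ or $(\omega_a^{-1})$. The elements of $\Gamma\times\{1,\dots,\Delta\}^2$ are called **squares**. For $g\in\Gamma$ and $i,j\in\{0,1\}$, the **tile** $[g]_{ij}$ of type $ij$ is the $\Delta\times\Delta$ array whose $(a,b)$-entry is the square $(\alpha_a^{-i}g\beta_b^{-j},a,b)$. The tiles of each type partition the squares, and

$$\begin{aligned}\text{column }b\text{ of }[g]_{i1}&=\text{column }b\text{ of }[g\beta_b^{-1}]_{i0},\\ \text{row }a\text{ of }[g]_{1j}&=\text{row }a\text{ of }[\alpha_a^{-1}g]_{0j}.\end{aligned}\tag{4}$$

The columns and rows in (4) are called **$i$-columns** and **$j$-rows**. They are the four kinds of **lines**. Each square lies on one line of each kind, and each line belongs to two tiles.

Let $\mathcal A$ be a set of lines. A line of $\mathcal A$ is **exposed** if at most $\Delta/4$ of its squares lie on other lines of $\mathcal A$. A tile of type $ij$ is **crowded** if more than $\Delta/16$ of its $2\Delta$ lines are in $\mathcal A$. It is **reducible** if it is crowded and at most $\vartheta\Delta^2$ of its squares lie on $(1-i)$-columns or $(1-j)$-rows of $\mathcal A$.

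**Lemma 2** *If $L:=|\mathcal A|\le10^{-5}|\Gamma|$, then at least $L/2$ lines of $\mathcal A$ are exposed or belong to a reducible tile.*

*Proof* Let $\nu_{ij}(g)$ be the number of lines of $[g]_{ij}$ in $\mathcal A$. Then $\|\nu_{ij}\|_1\le L$ and $\|\nu_{ij}\|^2\le2\Delta L$. If $[g]_{ij}$ is crowded but not reducible, (4) gives

$$\vartheta\Delta^2<\sum_a\nu_{1-i,j}(\alpha_a^{1-2i}g)+\sum_b\nu_{i,1-j}(g\beta_b^{1-2j}).$$

Let $h$ be the number of such tiles of type $ij$. Summing over them and using (3), we get

$$\vartheta\Delta^2h\le2\Delta\big(hL/|\Gamma|+\lambda\sqrt{2\Delta Lh}\big).$$

The first term on the right is at most half the left side, so $h\le32\lambda^2L/(\vartheta^2\Delta)$. Over all four types, these tiles contain at most $256\lambda^2L/\vartheta^2<L/4$ lines.

Next consider an $i$-column in $\mathcal A$ that is not exposed and belongs to no crowded tile. At most $\Delta/8$ of its squares lie on rows of $\mathcal A$, so more than $\Delta/8$ lie on $(1-i)$-columns of $\mathcal A$. Fix $i$ and the column index $b$. Let $y$ count these $i$-columns, and let $x$ count the $(1-i)$-columns of $\mathcal A$ with index $b$.

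Square $a$ of column $b$ of $[g]_{i0}$ lies in column $b$ of $[\alpha_a^{1-2i}g]_{1-i,0}$. Hence (3) gives $y/8\le xy/|\Gamma|+\lambda\sqrt{xy}$, and so $y\le256\lambda^2x$. Summing over $i,b$ and treating rows in the same way gives at most $256\lambda^2L<L/4$ lines. Every remaining line is exposed or belongs to a reducible tile. □

Now let the four pairs $(\mathcal S_i,\mathcal T_j)$, $i,j\in\{0,1\}$, be robust. Let $S_i$ be the space of real functions on the squares whose restriction to each $i$-column lies in $\mathcal S_i$. Define $T_j$ likewise, using $j$-rows and $\mathcal T_j$. For $s_i\in S_i$ and $t_j\in T_j$, the **active lines** are the $i$-columns on which $s_i\ne0$ and the $j$-rows on which $t_j\ne0$.

**Lemma 3** *Suppose that there are $L\le10^{-5}|\Gamma|$ active lines, and put $\rho:=s_0+s_1-t_0-t_1$. Then there are $z_{ij}\in S_i\cap T_j$, each nonzero on at most $L$ tiles of type $ij$, such that*

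$$\|s_i-z_{i0}-z_{i1}\|\lesssim\|\rho\|,\qquad\|t_j-z_{0j}-z_{1j}\|\lesssim\|\rho\|.$$

*Proof* Start with $z_{ij}=0$ and modify the functions in rounds. In each round, $\mathcal A$ and $\rho$ denote the current set of active lines and the current residual.

Suppose that at least $|\mathcal A|/4$ lines are exposed. On an exposed line, the corresponding function equals $\pm\rho$ outside at most $\Delta/4$ squares. By (R1), it is $O(\|\rho\|_\infty)$ on the whole line. We set it to zero on every exposed line.

Otherwise Lemma 2 gives at least $|\mathcal A|/(32\Delta)$ reducible tiles of one type $ij$. On each of them, $s_i-t_j=\rho$ outside a set $\Omega$ of at most $\vartheta\Delta^2$ squares. Consider the linear map that restricts the difference of an admissible pair to the complement of $\Omega$. It is one of finitely many maps, independent of $p$. So on this tile, $(s_i,t_j)$ is within $O(\|\rho\|_\infty)$ of a pair $(X,Y)$ in its kernel.

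Take $(X',Y')$ from (R2). The matrix $X-X'=Y-Y'$, extended by zero, belongs to $S_i\cap T_j$. We add it to $z_{ij}$ and replace $(s_i,t_j)$ on the tile by $(X',Y')$. We do this on all reducible tiles of type $ij$. Each of them is crowded, so each lowers $|\mathcal A|$ by at least one.

In either case, $|\mathcal A|$ is multiplied by at most $1-1/(32\Delta)$. The functions $s_i+z_{i0}+z_{i1}$ and $t_j+z_{0j}+z_{1j}$, and hence $\rho$, change by $O(\|\rho\|_\infty)$ in the maximum norm. After $O(\log|\Gamma|)$ rounds all $s_i,t_j$ vanish, and the accumulated changes are at most $|\Gamma|^{O(1)}$ times the initial residual. At most $L$ tiles have been treated. □

### 2.4 Two commuting operators

Put $l:=\Delta/4$, and let $M,M'\in\mathbb R^{3l\times\Delta}$ and $N,N'\in\mathbb R^{l\times\Delta}$. For matrix-valued functions $f$ on $\Gamma$, define

$$(\Phi f)(g):=\sum_aN_{:,a}M_{:,a}^T\,f(\omega_a^{-1}g),\qquad(\Psi f)(g):=\sum_bf(g\omega_b^{-1})\,M'_{:,b}N_{:,b}'^T.$$

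Thus $\Phi$ reduces the number of rows from $3l$ to $l$, and $\Psi$ does the same for columns. Each of $\Phi,\Phi^T$ commutes with each of $\Psi,\Psi^T$, since the former act from the left and the latter from the right.

We require the four matrices to have full row rank. We also require each of $\operatorname{range}M^T$, $\ker M$, $\operatorname{range}N^T$, $\ker N$ to form a robust pair with each of the four corresponding primed spaces. By Lemma 1, these conditions define a semialgebraic set of full measure, which therefore contains a dense open set.

For $M=M'=(I_{3l},0)$ and $N=N'=(I_l,0)$, both operators select distinct coordinates, so $\Phi\Phi^T=I$ and $\Psi\Psi^T=I$. The operators depend continuously on the four matrices, uniformly in $p$. We can thus fix rational matrices, once and for all, that meet the requirements and satisfy

$$\Phi\Phi^T\succeq I/4,\qquad\Psi\Psi^T\succeq I/4.\tag{5}$$

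We write $|f|$ for the number of $g$ with $f(g)\ne0$.

**Lemma 4** *Let $(\tilde\Phi,\tilde\Psi)$ be $(\Phi,\Psi)$, $(\Phi^T,\Psi)$ or $(\Phi,\Psi^T)$. Suppose that $\delta:=\tilde\Psi u-\tilde\Phi v$ is defined and that $L:=3\Delta^2(|u|+|v|)\le10^{-5}|\Gamma|$. Then there is an $f$ with $|f|\le L$ and*

$$\|u-\tilde\Phi f\|+\|v-\tilde\Psi f\|\lesssim\|\delta\|.$$

*Proof* Transposing an operator exchanges its two matrices and inverts its list. The following proof for $(\Phi,\Psi)$ therefore covers all three cases. Use Sect. 2.3 with $\alpha_a=\beta_a=\omega_a$ and

$$\mathcal S_0=\operatorname{range}M^T,\quad\mathcal S_1=\ker N,\quad\mathcal T_0=\operatorname{range}M'^T,\quad\mathcal T_1=\ker N'.$$

Write $z[g]_{ij}$ for the matrix of values of $z$ on a tile. With right inverses $N^+,N'^+$, define $t_0\in T_0$ and $s_0\in S_0$ by

$$t_0[g]_{10}:=N^+u(g)M',\qquad s_0[g]_{01}:=M^Tv(g)(N'^+)^T.$$

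By (4), $Nt_0[g]_{11}N'^T=(\Psi u)(g)$ and $Ns_0[g]_{11}N'^T=(\Phi v)(g)$. Hence

$$(t_0-s_0)[g]_{11}-N^+\delta(g)(N'^+)^T=s_1[g]_{11}-t_1[g]_{11}$$

for suitable $s_1\in S_1$ and $t_1\in T_1$. We take both to be zero on each tile of type 11 on which $t_0-s_0$ vanishes. By (4), at most $\Delta(|u|+|v|)$ tiles of this type remain. So there are at most $(\Delta+2\Delta^2)(|u|+|v|)\le L$ active lines, and $\|\rho\|=O(\|\delta\|)$.

Apply Lemma 3 and write $z_{00}[g]_{00}=M^Tf(g)M'$. Then $|f|\le L$. We have $Nz_{10}[g]_{10}=0$, and (4) gives $Nz_{00}[g]_{10}=(\Phi f)(g)M'$. This and the analogous computation for $v$ yield

$$\begin{aligned}(u-\Phi f)(g)M'&=N(t_0-z_{00}-z_{10})[g]_{10},\\ M^T(v-\Psi f)(g)&=(s_0-z_{00}-z_{01})[g]_{01}N'^T.\end{aligned}$$

The estimate follows since $M$ and $M'$ have full row rank. □

### 2.5 The quadratic form

The variables are $x=(w,\xi,\zeta)$ with $w:\Gamma\to\mathbb R^{3l\times3l}$ and $\xi,\zeta:\Gamma\to\mathbb R^{l\times l}$. Their number is $n_0:=11l^2|\Gamma|$. Define a symmetric matrix $E$ and a matrix $R$ by

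$$x^TEx:=\|w\|^2-\langle\xi,\zeta\rangle,\qquad Rx:=(\Psi w-\Phi^T\xi,\ \Phi w-\Psi^T\zeta).$$

Both have a bounded number of nonzeros in each row and column, with bounded sizes and denominators. Put

$$\begin{aligned}\mathcal H&:=\{(w,0,0)\mid\Phi w=0,\ \Psi w=0\},\\ \mathcal K&:=\{(\Phi^T\Psi^T\gamma,\ \Psi\Psi^T\gamma,\ \Phi\Phi^T\gamma)\mid\gamma:\Gamma\to\mathbb R^{l\times l}\}.\end{aligned}$$

Counting equations gives $\dim\mathcal H\ge3l^2|\Gamma|\ge n_0/4$.

**Lemma 5**

*(i) $R$ vanishes on $\mathcal H$ and $\mathcal K$. Moreover, $x^TEx=\|x\|^2$ on $\mathcal H$ and $x^TEx=0$ on $\mathcal K$.*

*(ii) There is a positive integer constant $C_0$ with $x^TEx\ge-C_0\|x\|\,\|Rx\|$ for all $x$.*

*(iii) If $\operatorname{nnz}(y)\le d:=10^{-6}\Delta^{-5}|\Gamma|$, then $\|P_{\mathcal H}y\|\lesssim\|P_{\mathcal K}y\|$.*

*Proof* Put $\Theta:=\Phi\Psi$, $L_1:=\Phi\Phi^T$ and $L_2:=\Psi\Psi^T$, so that $\Theta\Theta^T=L_1L_2=L_2L_1$. Part (i) follows from the commutation rules and from $\|\Theta^T\gamma\|^2=\langle L_2\gamma,L_1\gamma\rangle$.

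For (ii), apply $\Phi$ and $\Psi$ to the two components of $Rx$. By (5),

$$\xi=L_1^{-1}\Theta w+O(\|Rx\|),\qquad\zeta=L_2^{-1}\Theta w+O(\|Rx\|).$$

Thus $\langle\xi,\zeta\rangle=\langle w,\Theta^T(\Theta\Theta^T)^{-1}\Theta w\rangle+O(\|x\|\,\|Rx\|)$. The first term is at most $\|w\|^2$, because the operator in it is an orthogonal projector.

For (iii), write $y=(y_1,y_2,y_3)$ and $\delta:=\Theta y_1+L_2y_2+L_1y_3$. The map $y\mapsto\delta$ is the transpose of the parametrization of $\mathcal K$, so $\|\delta\|=O(\|P_{\mathcal K}y\|)$. We have $\delta=\Psi u-\Phi v$ with $u:=\Phi y_1+\Psi^Ty_2$ and $v:=-\Phi^Ty_3$, and $|u|+|v|\le\Delta d$. Lemma 4 gives $f$ with $|f|\le3\Delta^3d$ and

$$\|\Psi^Ty_2-\Phi(f-y_1)\|\lesssim\|\delta\|,\qquad\|\Psi f-\Phi^T(-y_3)\|\lesssim\|\delta\|.$$

Since $3\Delta^2(3\Delta^3+1)d\le10^{-5}|\Gamma|$, Lemma 4 applies to these two relations, with $(\Phi,\Psi^T)$ and $(\Phi^T,\Psi)$, respectively. It gives $f_1,f_2$ with

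$$\|f-y_1-\Psi^Tf_1\|\lesssim\|\delta\|,\qquad\|f-\Phi^Tf_2\|\lesssim\|\delta\|.$$

Hence $\|y_1-(\Phi^Tf_2-\Psi^Tf_1)\|\lesssim\|\delta\|$. The vector $(\Phi^Tf_2-\Psi^Tf_1,y_2,y_3)$ is orthogonal to $\mathcal H$, which proves (iii). □

For $\varepsilon>0$ we now define

$$G_\varepsilon:=E+2\varepsilon I+C_0^2\varepsilon^{-1}R^TR.\tag{6}$$

Its pattern has bounded degree, and $G_\varepsilon\succeq\varepsilon I$ by (ii). By (i), $x^TG_\varepsilon x\ge\|x\|^2$ on $\mathcal H$ and $x^TG_\varepsilon x=2\varepsilon\|x\|^2$ on $\mathcal K$.

## 3 Negative weights and fill-in

In this section we derive the lower bound. Lemma 6 makes the argument from the beginning of Sect. 2 precise and extends it to negative weights. Its division of the rows into groups is in the spirit of the classical bounds on matrix rigidity; cf. Friedman [6]. Lemma 7 transfers lower bounds between patterns.

**Lemma 6** *Let $G\in\mathbb R^{n\times n}$ be positive definite, let $\mathcal H,\mathcal K$ be subspaces with $r:=\dim\mathcal H$, and let $d,B>0$. Assume that*

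$$x^TGx\ge\|x\|^2\ \text{ on }\mathcal H,\qquad x^TGx\le\frac{\|x\|^2}{4n\tau B^2}\ \text{ on }\mathcal K,$$

*and that $\|P_{\mathcal H}y\|\le B\|P_{\mathcal K}y\|$ whenever $\operatorname{nnz}(y)\le d$. Then every $\tau$-factorization with $q$ negative weights satisfies*

$$\operatorname{nnz}(A)\ge\frac{d(r-q)}{2q+1}.$$

*Proof* Suppose that $S:=\operatorname{nnz}(A)$ is smaller. At most $S/d$ rows of $A_+$ have more than $d$ nonzeros; call them long. Partition the other rows of $A_+$ into as few groups $A_1,\dots,A_t$ as possible, each with at most $d$ nonzeros in total. Any two groups together have more than $d$ nonzeros, so $t\le2S/d+1\le3n$.

Every vector $y$ in the row space of $A_j$ has at most $d$ nonzeros. For these $y$, the assignment $P_{\mathcal K}y\mapsto P_{\mathcal H}y$ is therefore a well-defined linear map of norm at most $B$. Extend it by zero on the orthogonal complement of its domain in $\mathcal K$. Its transpose $\sigma_j:\mathcal H\to\mathcal K$ satisfies $\|\sigma_j\|\le B$ and $A_j\sigma_jh=A_jh$ for all $h\in\mathcal H$.

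Require that $h\in\mathcal H$ is orthogonal to the long rows and that $A_-\sigma_jh=0$ for all $j$. These are at most $S/d+qt\le(2q+1)S/d+q<r$ linear conditions, so some unit vector $h$ satisfies them. Then

$$1\le\|A_+h\|^2=\sum_j\|A_j\sigma_jh\|^2\le\sum_j\|A_+\sigma_jh\|^2\le\tau\sum_j(\sigma_jh)^TG\,\sigma_jh\le\frac t{4n}<1,$$

a contradiction. □

A graph is a **minor** of another if its vertices can be represented by disjoint connected vertex sets of the latter, such that adjacent vertices are represented by adjacent sets.

**Lemma 7** *Let $G$ be positive definite, and let $\mathcal G$ be a graph with $n\ge2$ vertices.*

*(i) Let $\hat G$ and $F\succeq0$ be symmetric with patterns contained in $\mathcal G$. Suppose that $J^T\hat GJ=G$ and $\ker F=\operatorname{range}J$. Then $G':=\hat G+\mu F$ is positive definite for large $\mu$, and each $\tau$-factorization $(A,D)$ of $G'$ yields the $\tau$-factorization $(AJ,D)$ of $G$.*

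*(ii) If the pattern of $G$ is a minor of $\mathcal G$, then (i) applies with at most one nonzero in each row of $J$. If also $G$ is integral and $I\preceq G\preceq WI$ for an integer $W$, a multiple of $G'$ can be chosen integral with eigenvalues in $[1,(nW)^{O(1)}]$.*

*Proof* (i) The matrix $\hat G$ is positive definite on $\ker F$, so $G'$ is positive definite for large $\mu$ (Finsler's lemma). The second assertion follows from $J^TG'J=G$.

(ii) Let the columns of $J$ be the indicator vectors of the representing sets. Form $\hat G$ by placing $G_{i,i}$ at one vertex of set $i$, and each nonzero $G_{i,j}$ on one edge between sets $i$ and $j$. Let $x^TFx$ be the sum of $(x_u-x_v)^2$ over the edges inside the sets and of $x_u^2$ over the unused vertices. These matrices satisfy the assumptions of (i).

In the integral case, $\|\hat G\|\le nW$, and the nonzero eigenvalues of $F$ lie in $[n^{-2},2n]$. For $x=y+z$ with $y\in\ker F$ and $z\perp\ker F$,

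$$x^TG'x\ge\|y\|^2/n-2nW\|y\|\,\|z\|+(\mu/n^2-nW)\|z\|^2.$$

For $\mu=4n^5W^2$ this is at least $\|x\|^2/(2n)$, so $2nG'$ has the stated properties. □

**Theorem 1** *There are constants $c,C>0$ with the following property. For all integers $n\ge2$ and $\tau\ge1$ there is a symmetric $G\in\mathbb Z^{n\times n}$, with at most four nonzeros per row and $I\preceq G\preceq(n\tau)^CI$, such that every $\tau$-factorization with $q$ negative weights satisfies*

$$\operatorname{nnz}(A)\ge\frac{c\,n^2}{q+1}.\tag{7}$$

*Proof* Let the constant $\Delta_0$ bound the degree of the pattern of (6). Replace each vertex by a path on $\Delta_0$ vertices and attach its edges to distinct vertices of that path. This exhibits the pattern as a minor of a graph of degree at most three with $\Delta_0n_0$ vertices.

Choose the largest prime $p$ with $\Delta_0n_0\le n$, and add isolated vertices to reach $n$. By Bertrand's postulate, $n_0=\Omega(n)$. If there is no such prime, $n$ is bounded and $G=I$ suffices.

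Let $B=|\Gamma|^{O(1)}$ be an integer bound for the factor in Lemma 5(iii), and put $\varepsilon:=1/(8n_0\tau B^2)$. Then Lemma 6 applies to $G_\varepsilon$, with $r,d=\Omega(n)$. A constant integer multiple of $\varepsilon^{-1}G_\varepsilon$ is integral and has eigenvalues in $[1,(n\tau)^{O(1)}]$. Let $G$ be obtained from it by Lemma 7(ii).

Since $\operatorname{nnz}(AJ)\le\operatorname{nnz}(A)$, Lemma 6 gives (7) for $q\le r/2$. For $q>r/2$, (7) follows from $\operatorname{nnz}(A)\ge\operatorname{rank}A=n$. □

**Corollary 1** *For these matrices, every factorization with $\operatorname{nnz}(A)\le K\operatorname{nnz}(G)$ satisfies*

$$m-n\ge q\ge\frac{cn}{4K}-1.$$

*On the other hand, $m-n=q=n$ suffices with $K=1$ for every positive definite matrix.*

*Proof* Use (7) and $\operatorname{nnz}(G)\le4n$ for the first assertion, and (2) for the second. □

Small errors do not help. If $\|A^TDA-G\|\le1/2$, then $(A,2D)$ is a 3-factorization, so the matrices for $\tau=3$ obey (7) even then.

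## 4 Grid patterns

We now turn to the $k\times k\times k$ and $k\times k$ grid graphs, the patterns of the seven-point and five-point stencils.

### 4.1 Cubic grids

The embedding in the next proof is a version of that of Kolmogorov and Barzdin [11].

**Theorem 2** *There are constants $c,C>0$ with the following property. For all integers $k\ge2$ and $\tau\ge1$, with $n:=k^3$, there is a symmetric integral $G$ with pattern contained in the $k\times k\times k$ grid and $I\preceq G\preceq(n\tau)^CI$, such that every $\tau$-factorization with $q$ negative weights has at least $cn^{4/3}/(q+1)$ nonzeros.*

*Proof* Put $s:=\lfloor(k-1)/12\rfloor$. If $s<2$, take $G=I$. Otherwise, by Theorem 1 and Lemma 7, it suffices to show that every graph of degree at most three on $\{1,\dots,s\}^2$ is a minor of the grid.

Orient the edges arbitrarily. Say that two edges conflict if their tails have the same second coordinate or their heads have the same first coordinate. Each edge conflicts with fewer than $6s$ others. Hence we can assign colors $z\in\{1,\dots,6s\}$ so that conflicting edges have different colors.

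Represent the vertex $(i,j)$ by the vertical grid line over $(2i,2j)$. Represent an edge of color $z$ from $(i,j)$ to $(i',j')$ by the path with straight segments

$$(2i,2j+1,2z)\to(2i'+1,2j+1,2z)\to(2i'+1,2j+1,2z+1)\to(2i'+1,2j',2z+1).$$

Its ends are adjacent to the two vertical lines. It meets none of the representing lines, since each of its points has an odd horizontal coordinate. Paths of different colors lie at different heights, and paths of the same color are disjoint because the edges do not conflict. Adding each path to the set of its tail gives the minor. □

Nested dissection attains $O(n^{4/3})$ nonzeros with $q=0$ [14]. In the worst case, therefore, cancellation, additional rows and a bounded number of negative weights together save at most a constant factor.

### 4.2 Square grids

Let $w(k,q)$ be the smallest integer such that every positive definite matrix with pattern contained in the $k\times k$ grid has a factorization with at most $q$ negative weights and at most $w(k,q)$ nonzeros in each row.

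The lower bound starts from block diagonal matrices and uses a dimension count related to the outer dimension of Paturi and Pudlák [18]. We also need a result of Deshpande et al. [3]: any matrix $B$ with singular values $\sigma_1\ge\sigma_2\ge\dots$ has at most $r$ rows whose span $\mathcal U$ satisfies

$$\|B-BP_{\mathcal U}\|_F^2\le(r+1)\sum_{j>r}\sigma_j^2.\tag{8}$$

**Lemma 8** *Let $b\ge2$ be even, $t\ge1$ and $n:=tb$. There is a positive definite block diagonal matrix with $t$ blocks of size $b$ for which every factorization with $q\le n/4$ has a row with at least $b/8$ nonzeros.*

*Proof* Consider the subspaces of $\mathbb R^n$ of dimension at most $3n/4$ that are spanned by vectors with fewer than $b/8$ nonzeros. Their closure $\mathfrak W$ in the union of the Grassmannians is compact and semialgebraic, of dimension less than $nb/8$.

Let $V_1,\dots,V_t$ be the coordinate spaces of the blocks. The sums $\mathcal L=\bigoplus\mathcal L_i$ with $\mathcal L_i\subseteq V_i$ and $\dim\mathcal L_i=b/2$ form a manifold of dimension $nb/4$. Those contained in a given $\mathcal W\in\mathfrak W$, if there are any, form a set of dimension

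$$\sum_i\frac b2\Big(\dim(\mathcal W\cap V_i)-\frac b2\Big)\le\frac{nb}8.$$

Hence some $\mathcal L$ is contained in no member of $\mathfrak W$. By compactness there is an $\eta>0$ with $\|P_{\mathcal L}P_{\mathcal W^\perp}\|\ge\eta$ for all $\mathcal W\in\mathfrak W$. Take $G:=P_{\mathcal L}+\varepsilon I$ with $0<n^2\varepsilon<\eta^2$.

Given a factorization with $q\le n/4$, put $\Pi:=P_{\ker A_-}$ and $B:=A_+\Pi$. Then $B^TB=\Pi G\Pi$ has at most $n/2$ eigenvalues larger than $\varepsilon$. Choose rows of $B$ by (8) with $r=n/2$. Let $\mathcal W$ be spanned by the corresponding rows of $A_+$ and all rows of $A_-$.

Every $x\in\mathcal W^\perp$ satisfies $\Pi x=x$ and is orthogonal to the chosen rows of $B$. Therefore

$$\|P_{\mathcal L}x\|^2\le x^TGx=\|Bx\|^2\le n^2\varepsilon\|x\|^2,$$

which shows that $\mathcal W\notin\mathfrak W$. Since $\dim\mathcal W\le3n/4$, one of the spanning rows has at least $b/8$ nonzeros. □

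**Theorem 3** *There is a constant $c>0$ such that, for $k\ge2$ and $0\le q\le k^2$,*

$$\frac{c\,k^2}{k+q}\le w(k,q)\le\frac{6k^2}{k+q}.$$

*Proof* For the upper bound, cut the grid into strips of width at most $b:=\min(k,\lceil k^2/q\rceil)$, with $b:=k$ for $q=0$. At most $q$ edges join different strips. For each of them write, with the appropriate sign,

$$2G_{i,j}x_ix_j=|G_{i,j}|(x_i^2+x_j^2)-|G_{i,j}|(x_i\pm x_j)^2.$$

The last term is a row with two nonzeros and nonpositive weight. What remains is a direct sum of positive definite matrices, each of half-bandwidth at most $b$ when its strip is numbered across. Their Cholesky factors contribute rows with at most $b+1\le6k^2/(k+q)$ nonzeros.

For the lower bound we use the standard crossover made of three additions; cf. McColl [16]. Divide a $3b\times3b$ grid into $3\times3$ cells $(i,j)$, where $i$ is constant horizontally and $j$ vertically. In each cell, contract every corner into an adjacent side midpoint. The cell becomes a wheel with hub $z$ and rim $u,v,u',v'$, where $u,u'$ are the left and right midpoints and $v,v'$ the lower and upper ones.

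Let $F$ be the matrix of the sum of the squares of the following expressions:

- $z-u-v$, $z-u'-v$ and $z-u-v'$ in each cell;
- the differences of adjacent midpoints of neighboring cells;
- $u-v$ in each cell $(i,i)$.

The kernel of $F$ consists of the vectors $Jx$, $x\in\mathbb R^b$, with $u=u'=x_i$, $v=v'=x_j$ and $z=x_i+x_j$ in cell $(i,j)$. For any symmetric $b\times b$ matrix $G$, the form $\sum_{i,j}G_{i,j}u_{ij}v_{ij}$ takes the value $x^TGx$ at $Jx$. Both forms use only edges of the contracted grid, and each row of $J$ has at most two nonzeros.

Now let $b$ be the largest even integer not exceeding $k^2/(144(k+q))$. If $b=0$, the bound follows from $w(k,q)\ge1$. Otherwise the grid contains $t:=\lfloor k/(3b)\rfloor^2\ge k^2/(36b^2)$ disjoint subgrids of side $3b$, and $q\le tb/4$.

Use one subgrid for each block of the matrix from Lemma 8. Apply Lemma 7(i) to the contracted subgrids, and then Lemma 7(ii) to the whole grid. A factorization of the resulting matrix yields one of the block diagonal matrix, with the same weights and at most twice as many nonzeros in each row. Hence $w(k,q)\ge b/16$. □

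**Corollary 2** *For a family of graphs, the following are equivalent.*

*(i) There is a $K$ such that every positive definite matrix with pattern contained in one of the graphs has a factorization with at most $K$ negative weights and at most $K$ nonzeros per row.*

*(ii) The family has bounded treewidth.*

*Proof* A graph of treewidth $t$ has an elimination ordering for which each column of the Cholesky factor has at most $t+1$ nonzeros. Conversely, a family of unbounded treewidth contains arbitrarily large square grids as minors [19]. Theorem 3 and Lemma 7(ii) then contradict (i). □

## 5 Discussion summary

The freedom of the MINQ8 format to use additional rows with negative weights is essential for sparse input, even when the problem is strictly convex. It removes all fill-in with $n$ such rows, whereas $o(n)$ of them do not suffice for a factor of linear size.

Theorem 3 is sharp up to constants for every $q\le n$. Theorem 1 is sharp for bounded $q$ and for $q=n$, but we have no matching upper bound in between. In particular, we do not know whether, for each $\varepsilon>0$, all positive definite matrices of bounded degree have factors of linear size with $q\le\varepsilon n$. Nor do we know whether a rectangular factor with $q=0$ can always beat the order $n\log n$ of nested dissection on square grids.

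All lower bounds concern worst-case matrices. The constants in Theorems 1 and 2 are far from practical values, and the condition numbers there grow with $n$, although only polynomially. No bound on the condition number is claimed in Theorem 3.

## References

1. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
2. Boman, E.G., Chen, D., Parekh, O., Toledo, S.: On factor width and symmetric H-matrices. Linear Algebra Appl. **405**, 239–248 (2005)
3. Deshpande, A., Rademacher, L., Vempala, S., Wang, G.: Matrix approximation and projective clustering via volume sampling. Theory Comput. **2**, 225–247 (2006)
4. Dinur, I., Evra, S., Livne, R., Lubotzky, A., Mozes, S.: Locally testable codes with constant rate, distance, and locality. In: Proceedings of STOC 2022. ACM (2022)
5. Dinur, I., Hsieh, M.-H., Lin, T.-C., Vidick, T.: Good quantum LDPC codes with linear time decoders. In: Proceedings of STOC 2023. ACM (2023)
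6. Friedman, J.: A note on matrix rigidity. Combinatorica **13**, 235–239 (1993)
7. George, A.: Nested dissection of a regular finite element mesh. SIAM J. Numer. Anal. **10**, 345–363 (1973)
8. Hoffman, A.J., Martin, M.S., Rose, D.J.: Complexity bounds for regular finite difference and finite element grids. SIAM J. Numer. Anal. **10**, 364–369 (1973)
9. Huyer, W., Neumaier, A.: MINQ8: general definite and bound constrained indefinite quadratic programming. Comput. Optim. Appl. (2017). doi:10.1007/s10589-017-9949-y
10. Kalachev, G., Panteleev, P.: Two-sided robustly testable codes. arXiv:2206.09973 (2022)
11. Kolmogorov, A.N., Barzdin, Ya.M.: On the realization of networks in three-dimensional space. Probl. Kibern. **19**, 261–268 (1967)
12. Kumar, M., Volk, B.L.: Lower bounds for matrix factorization. arXiv:1904.01182 (2019)
13. Leverrier, A., Zémor, G.: Decoding quantum Tanner codes. arXiv:2208.05537 (2022)
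14. Lipton, R.J., Rose, D.J., Tarjan, R.E.: Generalized nested dissection. SIAM J. Numer. Anal. **16**, 346–358 (1979)
15. Lubotzky, A.: Discrete Groups, Expanding Graphs and Invariant Measures. Birkhäuser, Basel (1994)
16. McColl, W.F.: Planar crossovers. IEEE Trans. Comput. **30**, 223–225 (1981)
17. Panteleev, P., Kalachev, G.: Asymptotically good quantum and locally testable classical LDPC codes. In: Proceedings of STOC 2022. ACM (2022)
18. Paturi, R., Pudlák, P.: Circuit lower bounds and linear codes. J. Math. Sci. **134**, 2425–2434 (2006)
19. Robertson, N., Seymour, P.D.: Graph minors. V. Excluding a planar graph. J. Comb. Theory Ser. B **41**, 92–114 (1986)
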